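\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\nrm}[1]{\|#1\|_\infty}

\title{A short convergence proof for structure-preserving Gaussian
elimination on analytic BMC functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the convergence theorem of Townsend,
Wilber, and Wright for structure-preserving Gaussian elimination with coupling
parameter $\alpha$. The theorem concerns block-mirror-centrosymmetric (BMC)
functions that are continuous in one variable, and analytic and uniformly bounded
in the other on a stadium of radius greater than $\pi\max(3,\sqrt{1+4/\alpha})$.
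The proof consists of diagonalizing a $2\times2$ matrix, applying the maximum
modulus principle, and summing a geometric series. It shows that the errors are
summable. A separate argument shows that, when $0<\alpha\le1$, any positive
radius suffices and the convergence is geometric.
\end{abstract}

\noindent\textbf{Key words.} Gaussian elimination, low rank approximation,
analytic functions, maximum modulus principle

\smallskip
\noindent\textbf{AMS subject classification.} 65D05

\section{Introduction}
Low rank approximation turns many computations with functions of two variables
into computations in one variable. For functions on the sphere, Townsend, Wilber,
and Wright~\cite{sphere} build such approximations by a form of Gaussian
elimination (GE) whose $2\times2$ pivots respect the symmetry of doubled
longitude-latitude coordinates. Their main theorem~\cite[Sec.~3.3]{sphere} says
that the idealized procedure, with exact arithmetic and exact pivot searches,
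converges uniformly if the function is continuous in one variable and has a
uniformly bounded analytic continuation in the other to a large enough region.

In this paper we give a simpler proof of that theorem. As in~\cite{sphere}, we
split the error into an even and an odd part. Two observations then finish the
argument: (1) an update of either part creates \emph{two} new zeros, which
outweigh the growth it causes, and (2) every step updates a part of largest norm,
so the sum of all the errors is at most the sum of two geometric series.

The convergence of GE on functions has been studied in several ways. The closest
are these:
\begin{itemize}
\item \textbf{Zeros against growth:} Townsend and
Trefethen~\cite[Thm.~8.1]{analogues} treat ordinary GE with complete pivoting by
weighing the zeros of the error against its growth in the complex plane. We use
their idea, but not their theorem.

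\item \textbf{Two coupled eliminations:} The proof in~\cite{sphere} bounds a
growth factor for the $2\times2$ step in two cases, sorts the steps into three
types, appeals to~\cite{analogues} for each part, and shows by contradiction that
neither part is left behind. Since the smaller part need not be completely
pivoted, the theorem of~\cite{analogues} must also be extended. This is taken up
in the sequel~\cite[Sec.~3.4]{disk}, which proves geometric convergence for a
sufficiently large region and contains the factor $1+1/\alpha$ that appears below.

\item \textbf{Approximation and determinant bounds:} For ordinary GE with
complete pivoting, Cortinovis, Kressner, and Massei~\cite[Cor.~13]{ckm} obtain
convergence from analyticity in a Bernstein ellipse of parameter greater than $4$.
Gilles~\cite[Cor.~3.4]{gilles} allows any ellipse and approximate pivots. His
estimate is for the smallest of the first $n$ errors, so it does not by itself
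give convergence of the whole sequence.
\end{itemize}
Our proof needs no growth factor for the $2\times2$ step, no earlier convergence
theorem, and no discussion of how often each part is updated.

Section~\ref{sec:GE} describes the procedure and derives the even-odd splitting.
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:any}, which is not
needed for that proof, removes the condition on the size of the region when
$\alpha>0$.

\section{Structure-preserving Gaussian elimination}\label{sec:GE}
We first recall the setting of~\cite{sphere}. Throughout, $\nrm{\cdot}$ is the
supremum norm over the real domain of a function, not over any complex
continuation.

\subsection{The elimination step}
\begin{definition}[BMC functions]
A function $f:[-\pi,\pi]^2\to\mathbb{C}$ is \emph{block-mirror-centrosymmetric}
(BMC) if $f(\lambda-\pi,\theta)=f(\lambda,-\theta)$ for all $\lambda\in[0,\pi]$
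and $\theta\in[-\pi,\pi]$.
\end{definition}

Fix a \emph{coupling parameter} $0\le\alpha\le1$. A GE step on a nonzero
continuous BMC function $e$ chooses $(\lambda_*,\theta_*)\in[0,\pi]^2$ to maximize
the larger singular value $\sigma$ of
\[
M=\begin{bmatrix}
e(\lambda_*-\pi,\theta_*)&e(\lambda_*,\theta_*)\\
e(\lambda_*-\pi,-\theta_*)&e(\lambda_*,-\theta_*)
\end{bmatrix}
=\begin{bmatrix}
e(\lambda_*,-\theta_*)&e(\lambda_*,\theta_*)\\
e(\lambda_*,\theta_*)&e(\lambda_*,-\theta_*)
\end{bmatrix}.
\]
A singular value is \emph{retained} if it is nonzero and at least $\alpha\sigma$.
Let $M^\dagger$ be the truncated pseudoinverse that inverts only the retained
singular values.\footnote{This agrees with the explicit formula
in~\cite[Sec.~3.2]{sphere}. The definition in~\cite[Sec.~3.1]{sphere} instead
discards a singular value equal to $\alpha\sigma$. For $\alpha<1$ our proofs cover
both conventions. For $\alpha=1$ the latter gives $M^\dagger=0$, so the former
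must be used.} The step is
\begin{equation}\label{eq:step}
e(\lambda,\theta)\;\longleftarrow\;e(\lambda,\theta)-
\begin{bmatrix}e(\lambda_*-\pi,\theta)&e(\lambda_*,\theta)\end{bmatrix}
M^\dagger
\begin{bmatrix}e(\lambda,\theta_*)\\ e(\lambda,-\theta_*)\end{bmatrix}.
\end{equation}
Starting from $e_0=f$, let $e_k$ be the result of $k$ steps. It is the error of the
low rank approximant $f-e_k$. If some $e_k$ is zero, the procedure stops and all
later errors are taken to be zero.

\subsection{The step on even and odd parts}
The two \emph{parts} of $e$ are
$e^\pm(\lambda,\theta)=e(\lambda,\theta)\pm e(\lambda,-\theta)$, so that
$e=\frac12(e^++e^-)$. They satisfy
\begin{equation}\label{eq:sym}
e^\pm(\lambda,-\theta)=\pm e^\pm(\lambda,\theta),\qquad
e^\pm(\lambda-\pi,\theta)=\pm e^\pm(\lambda,\theta).
\end{equation}
The first identity always holds. The second, for $\lambda\in[0,\pi]$, is equivalent
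to the BMC property. The following splitting is due
to~\cite[Sec.~3.2]{sphere}; we prove it here so that nothing is assumed.

\begin{lemma}\label{lem:split}
The step~\eqref{eq:step} returns a continuous BMC function. Each part $u=e^\pm$ is
either left unchanged or \emph{updated} by
\begin{equation}\label{eq:update}
u(\lambda,\theta)\;\longleftarrow\;
u(\lambda,\theta)-\frac{u(\lambda_*,\theta)}{p}\,u(\lambda,\theta_*),
\qquad p=u(\lambda_*,\theta_*)\ne0,\quad |p|\ge\alpha\sigma .
\end{equation}
Moreover, $\sigma=\max(\nrm{e^+},\nrm{e^-})\ge\nrm{e}$, and a part with
$|p|=\sigma$ is updated.
\end{lemma}

\begin{proof}
Let $v_\pm=(1,\pm1)^T$ and $p_\pm=e^\pm(\lambda_*,\theta_*)$. Then
$Mv_\pm=\pm p_\pm v_\pm$. Hence the singular values of $M$ are $|p_+|$ and $|p_-|$,
and $M^\dagger$ is the sum of $\pm v_\pm v_\pm^T/(2p_\pm)$ over the retained signs.
So~\eqref{eq:step} subtracts
$e^\pm(\lambda_*,\theta)\,e^\pm(\lambda,\theta_*)/(2p_\pm)$ for each retained sign.
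This term has the same parity in $\theta$ as $e^\pm$, which
gives~\eqref{eq:update}. The update preserves continuity and~\eqref{eq:sym}.
By~\eqref{eq:sym}, $|e^\pm|$ takes all its values on $[0,\pi]^2$, which gives the
formula for $\sigma$. Finally, the singular value $\sigma$ is always retained.
\end{proof}

\section{Convergence of the elimination procedure}\label{sec:main}
The hypothesis of the theorem involves the following region.

\begin{definition}[Stadium]
For $0<\beta\le\infty$, the \emph{stadium} $S_\beta$ is the set of
$z\in\mathbb{C}$ with $\operatorname{dist}(z,[-\pi,\pi])\le\beta$.
\end{definition}

Here is the theorem of~\cite[Sec.~3.3]{sphere}, with an explicit bound added to its
conclusion.

\begin{theorem}\label{thm:main}
Let $0\le\alpha\le1$, $\rho>1$, and $\beta=\max(3,\sqrt{1+4/\alpha})\rho\pi$, with
$\beta=\infty$ if $\alpha=0$. Let $f$ be a BMC function. Suppose that every
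$f(\lambda,\cdot)$ is continuous, and that every $f(\cdot,\theta)$ extends
analytically to $S_\beta$, with modulus at most a constant $B$ independent of
$\theta$. Then
\[
\sum_{k=0}^\infty\nrm{e_k}\le20B,
\]
and in particular $\nrm{e_k}\to0$. The same is true with the hypotheses on
$\lambda$ and $\theta$ exchanged.
\end{theorem}

\begin{proof}
By Cauchy's estimate the slices $f(\cdot,\theta)$ are uniformly Lipschitz on
$[-\pi,\pi]$, so $f$ is continuous and the procedure is well defined. Suppose that
$\alpha>0$. Fix one of the two parts, and let $u_n$ be that part after $n$ of its
own updates. Thus $|u_0|\le2B$ on $S_\beta\times[-\pi,\pi]$.

The update~\eqref{eq:update} subtracts from each slice $u(\cdot,\theta)$ a multiple
of the slice $u(\cdot,\theta_*)$, with a multiplier of modulus at most $1/\alpha$.
Hence the slices of $u_n$ are analytic in $S_\beta$ and bounded there by
$2B(1+1/\alpha)^n$. The update also keeps every common zero of the slices, and
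by~\eqref{eq:sym} it adds two more, $\lambda_*$ and $\lambda_*-\pi$. Both are new,
since $u(\cdot,\theta_*)$ had modulus $|p|\ne0$ at both points. Therefore
$u_n(\cdot,\theta)/w$ is analytic in $S_\beta$, where
\[
w(z)=\prod_{j=1}^n(z-\lambda_j)(z-\lambda_j+\pi)
\]
and $\lambda_j\in[0,\pi]$ is the value of $\lambda_*$ at the $j$th update. We have
$|w|\ge\beta^{2n}$ on the boundary of $S_\beta$ and $|w|\le(2\pi^2)^n$ on
$[0,\pi]$. The maximum modulus principle\footnote{If analyticity is assumed only
in the interior of $S_\beta$, apply the principle on $S_{\beta'}$ and let
$\beta'\uparrow\beta$.} for $u_n(\cdot,\theta)/w$ gives
\begin{equation}\label{eq:decay}
\nrm{u_n}\le2Bq^n,\qquad
q=\frac{2\pi^2(1+1/\alpha)}{\beta^2}\le\frac{2\alpha+2}{\alpha+4}\le\frac45 .
\end{equation}

If $e_k\ne0$, the next step updates a part of norm $\sigma\ge\nrm{e_k}$. If that
part has had $n$ updates so far, then $\nrm{e_k}\le2Bq^n$. The step raises $n$, so
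the same part and the same $n$ cannot occur for two values of $k$. Summing over
both parts and all $n$,
\[
\sum_{k=0}^\infty\nrm{e_k}\le2\sum_{n=0}^\infty2Bq^n\le20B .
\]

With the hypotheses exchanged, use the slices $u(\lambda,\cdot)$ and the
multipliers $u(\lambda,\theta_*)/p$. The new zeros are now $\pm\theta_*$. If
$\theta_*=0$, then $p\ne0$ forces $u$ to be even in $\theta$, and the zero is double.
So we take $w(z)=\prod_j(z-\theta_j)(z+\theta_j)$, which obeys the same two bounds.

Finally, if $\alpha=0$, then $f$ depends on only one variable by Liouville's
theorem. Then $f^-=0$ by~\eqref{eq:sym}, and one update removes $f^+$, so $e_1=0$.
\end{proof}

The second zero is what allows so crude a bound on the growth. Counting only
$\lambda_*$ would give $q=\pi(1+1/\alpha)/\beta$. For the value $\alpha=1/100$ used
in~\cite{sphere}, this is about $5/\rho$, whereas~\eqref{eq:decay} gives about
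$1/(2\rho^2)$.

\section{Stadiums of arbitrary radius}\label{sec:any}
The authors of~\cite{sphere} expected geometric convergence under the hypotheses of
Theorem~\ref{thm:main}, and suggested that less analyticity might be enough. Both
points follow from Lemma~\ref{lem:split} and known ideas about determinants. We
control the error by sampled determinants, as Gilles does~\cite{gilles}. To bound
the last error rather than the smallest, we use Wilkinson's
recursion~\cite{wilkinson}, which Townsend~\cite{mistakes} adapted to inexact
pivots. The determinants are estimated by Laurent's method of interpolation
determinants (see~\cite{waldschmidt}, and compare~\cite[Thm.~3.3]{gilles}).

\begin{theorem}\label{thm:any}
Let $0<\alpha\le1$, and let $f$ satisfy the hypotheses of Theorem~\ref{thm:main}
with any radius $0<\beta<\infty$ in place of the one given there. Put
$L=\lceil\pi/\beta\rceil$. Then $\nrm{e_k}\le CB\,2^{-k/(9L^2)}$ for all $k\ge0$,
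where $C$ depends only on $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
We may assume that $e_k\ne0$. Let $X=[0,\pi]\times\{+,-\}$, and define a block
diagonal kernel on $X\times X$ by setting
$E_k((\lambda,s),(\theta,t))=e_k^s(\lambda,\theta)$ if $s=t$, and $0$ otherwise.
An update~\eqref{eq:update} of either part is an ordinary elimination step on this
kernel,
\[
E'(x,y)=E(x,y)-E(x,y_*)E(x_*,y)/p,\qquad p=E(x_*,y_*).
\]
When both parts are updated, take first one with $|p|=\sigma=\nrm{E}$, which at most
doubles the norm. Thus $E_k$ arises from $E_0$ by $n-1\ge k$ ordinary steps, each
with $|p|\ge\frac{\alpha}{2}\nrm{E}$.

Let $\mu_m(E)$ be the supremum of $|\det[E(x_i,y_j)]_{i,j=1}^m|^{1/m}$ over all
$x_i,y_j\in X$. Then $\mu_1(E)=\nrm{E}$ and $\mu_m(E)\le m\nrm{E}$. By the Schur
complement formula, $p$ times an $m\times m$ sampled determinant of $E'$ is an
$(m+1)\times(m+1)$ sampled determinant of $E$. Hence
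\[
\mu_m(E')^m\le\frac{\mu_{m+1}(E)^{m+1}}{|p|}
\le\frac{2(m+1)}{\alpha}\,\mu_{m+1}(E)^m .
\]
Take $m$th roots and apply this with $m=1,\dots,n-1$, going from the last step back
to the first. Since $\sum_{m<n}1/m\le1+\log n$, we obtain
\begin{equation}\label{eq:wilkinson}
\nrm{e_k}\le\mu_1(E_k)\le(2n/\alpha)^{1+\log n}\mu_n(E_0).
\end{equation}

Now take an $n\times n$ sampled determinant of $E_0$, with rows indexed by
$x_i=(\lambda_i,s_i)$. Divide $[0,\pi]$ into $L$ intervals of length at most
$\beta$. Some $r\ge n/(2L)$ rows have the same sign and have $\lambda_i$ in the same
interval, with midpoint $c$, say. In these rows replace $\lambda_i$ by
$c+z(\lambda_i-c)$. The resulting determinant $D(z)$ is analytic and bounded by
$(2Bn)^n$ for $|z|<2$. Each of the $r$ rows has a Taylor expansion
$\sum_{d\ge0}z^d(\lambda_i-c)^dR_d$, with row vectors $R_d$ independent of $i$.
When $D$ is expanded multilinearly, terms with a repeated $d$ vanish, so $D$
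vanishes at $0$ to order at least $r(r-1)/2$. The Schwarz lemma gives
$|D(1)|\le(2Bn)^n2^{-r(r-1)/2}$. Since $r(r-1)/(2n)\ge n/(8L^2)-1/2$,
\[
\mu_n(E_0)\le3Bn\,2^{-n/(8L^2)}.
\]
With the hypotheses exchanged, argue with columns instead of rows. Insert this
bound in~\eqref{eq:wilkinson}. The factor $3n(2n/\alpha)^{1+\log n}$ grows more
slowly than any increasing exponential in $n$, and $n>k$, so the result follows.
\end{proof}

\section*{Conclusions}
The convergence theorem of~\cite{sphere} follows from the even-odd splitting, the
maximum modulus principle with two zeros per update, and a geometric series. For a
positive coupling parameter, a determinant argument gives geometric convergence
whenever the continuity and bounded analyticity hypotheses hold for some positive
radius. Both results concern the idealized procedure, and neither covers functions
that have only finitely many derivatives in each variable.

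\begin{thebibliography}{9}
\bibitem{ckm}
A.~Cortinovis, D.~Kressner, and S.~Massei, \emph{On maximum volume submatrices and
cross approximation for symmetric semidefinite and diagonally dominant matrices},
Linear Algebra Appl., 593 (2020), pp.~251--268; arXiv:1902.02283.

\bibitem{gilles}
M.~A.~Gilles, \emph{Convergence rates for pivoted QR and LU}, arXiv:2607.26863,
2026.

\bibitem{mistakes}
A.~Townsend, \emph{Gaussian elimination corrects pivoting mistakes},
arXiv:1602.06602, 2016.

\bibitem{analogues}
A.~Townsend and L.~N.~Trefethen, \emph{Continuous analogues of matrix
factorizations}, Proc. R. Soc. A, 471 (2015), 20140585.

\bibitem{sphere}
A.~Townsend, H.~Wilber, and G.~B.~Wright, \emph{Computing with functions in
spherical and polar geometries I. The sphere}, SIAM J. Sci. Comput., 38 (2016),
pp.~C403--C425; arXiv:1510.08094.

\bibitem{waldschmidt}
M.~Waldschmidt, \emph{Extrapolation with interpolation determinants}, Workshop on
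Special Functions and Differential Equations, Madras, 1997.

\bibitem{disk}
H.~Wilber, A.~Townsend, and G.~B.~Wright, \emph{Computing with functions in
spherical and polar geometries II. The disk}, SIAM J. Sci. Comput., 39 (2017),
pp.~C238--C262; arXiv:1604.03061.

\bibitem{wilkinson}
J.~H.~Wilkinson, \emph{Error analysis of direct methods of matrix inversion},
J. ACM, 8 (1961), pp.~281--330.
\end{thebibliography}

\end{document}
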